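# Deterministically Simulating Fully Randomized Selection and Packing Algorithms in the Random-Order Arrival Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Karavasilis and Zhang ask whether a $\rho$-competitive randomized online algorithm always yields a deterministic algorithm with ratio $\rho$, or some $f(\rho)$, in the random-order model (ROM). We answer this for every selection problem with revoking, that is, any downward-closed constraint with a monotone fractionally subadditive (for example, additive) objective. There is always a deterministic ROM algorithm with ratio $\rho+C$, where $C$ is an absolute constant that cannot be zero. There is another with ratio $\rho+\varepsilon$ on all sufficiently long inputs. The number of random bits is unrestricted, the input length is unknown, and items may repeat.

When the input is a known number $n$ of distinct items, and each accepted item is assigned one of $q\le 2^n$ options, the worst-case loss is a factor $(1+o(1))\max\{1,\log q/\log n\}$. The lower bound uses an objective that depends on the whole input. With unboundedly many options, no function $f$ exists: a unit-value scheduling problem with revoking has randomized ratio arbitrarily close to $1$ under adversarial order, and deterministic ROM ratio at least $n$. Our simulations are information-theoretic and have no running-time guarantee.

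## 1 Introduction

There are two standard ways to weaken the adversary of an online algorithm. The algorithm may toss coins, or the input may be shuffled before it is presented. Can the shuffle take the place of the coins?

This question was raised by Borodin and Karavasilis [4] and developed by Borodin, Karavasilis and Zhang [5]. They extract one biased bit from the arrival order and use it to derandomize several 1-bit algorithms, each with its own analysis. They ask for a general theorem, possibly non-constructive, in the spirit of the results of Ben-David et al. [2] on request-answer games. They also ask for a problem on which coins under adversarial order beat every deterministic ROM algorithm.

A general simulation faces three obstacles. The given algorithm may toss coins forever. Bits taken from the order are correlated with the sequence being served. Finally, an input with many identical items has very little entropy.

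We overcome these by treating the orderings of the multiset seen so far as a population. A deterministic algorithm may hold a different solution on each ordering, and the future is independent of which ordering occurred. It therefore suffices to distribute the population over solutions in the proportions used by the randomized algorithm. This is possible because orderings soon far outnumber solutions.

### 1.1 Our Results

The first three results concern selection problems with revoking, defined in Section 2. They allow repeated items and do not use the input length. The simulated algorithm need only be $\rho$-competitive in the ROM.

1. **Every algorithm can be made barely random.** In the ROM, $\log_2(1/\varepsilon)+O(1)$ random bits suffice to retain a $1-\varepsilon$ fraction of its expected value on every input (Theorem 6).
2. **Determinism costs an additive constant.** There is a deterministic $(\rho+C)$-competitive ROM algorithm, where $C$ does not depend on the problem (Theorem 8). A knapsack problem with two item sizes rules out $C=0$ (Theorem 10).
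3. **The cost vanishes on long inputs.** A deterministic algorithm obtains $(1/\rho-\varepsilon)\mathrm{Opt}$ on every input with at least $\mathrm{poly}(1/\varepsilon)$ items (Theorem 9).
4. **With $q\le2^n$ options per item, the worst-case loss is $(1+o(1))\max\{1,\log q/\log n\}$.** Here the $n$ items are distinct, $n$ is known, and the objective may depend on the whole input (Theorem 11).
5. **With unboundedly many options, the loss is unbounded.** This holds even with revoking, unit values, distinct items and known $n$ (Theorem 12).

Table 1 lists some consequences of Theorem 9.

| Problem (with revoking) | Rand.-UB | Det.-ROM in [5] | Det.-ROM on long inputs |
|---|---|---|---|
| General knapsack | $2$ [13] | $2.414$ | $\mathbf{2+\varepsilon}$ |
| Proportional knapsack | $10/7$ [13] | $1.542$ | $\mathbf{10/7+\varepsilon}$ |
| Weighted intervals, one length | $2$ [12] | $2.414$ | $\mathbf{2+\varepsilon}$ |
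| Weighted intervals, $d$ lengths | $2d$ [3] | $6$ ($d=2$, distinct items) | $\mathbf{2d+\varepsilon}$ |
| Weighted matching, edge arrivals | $5.357$ [11] | not treated | $\mathbf{5.357+\varepsilon}$ |

*Table 1. Bold entries hold when $n$ is large in terms of $\varepsilon$ and the randomized ratio.*

The algorithms of [5] are simple and efficient. Ours are not claimed to be efficient, or even computable when items repeat. We do not treat the real-time variant of the ROM introduced in [5].

The lower bound in [5] for knapsack without revoking already separates the two models for strict ratios. It relies on irrevocability, unknown length, and an input whose items are almost all identical. Theorem 12 needs none of these.

Randomness has also been extracted from the order for frequency moments [6] and online coloring [15]. Karisani et al. [14] remove all coins from a secretary problem with continuous arrival times, where a single arrival time carries unlimited entropy.

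## 2 Preliminaries

An input is a finite multiset $M$ of items from an arbitrary universe. Item $x$ has multiplicity $c_x$, and $M$ has $\pi(M)=|M|!/\prod_x c_x!$ distinct orderings. In the ROM one of them is drawn uniformly. We often use the fact that, after any stopping time, the remaining items arrive in uniformly random order.

The *state* of an algorithm is its current solution, which is initially $\emptyset$. On each arrival it moves to one of finitely many legal states. A problem is *order-invariant* if the legal moves depend only on the multiset seen so far, the state and the new item, and the payoff depends only on $M$ and the final state. An algorithm may remember its entire history. A *$K$-algorithm* chooses uniformly among $K$ deterministic algorithms.

All ratios are strict: $R$ is $\rho$-competitive in the ROM if $\mathbb E[R(M)]\ge \mathrm{Opt}(M)/\rho$ for all $M$. This is implied by strict $\rho$-competitiveness against an oblivious adversary.

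**Selection with revoking**

**Input:** Items arriving online. A family of feasible multisets, containing $\emptyset$ and closed under taking sub-multisets, is fixed.

**Output:** A feasible multiset $S$. When $x$ arrives, $S$ may be replaced by any feasible sub-multiset of $S+x$. Without revoking, the only choices are $S$ and, if feasible, $S+x$.

**Objective:** Maximize $v(S)$, where $v$ is monotone and *fractionally subadditive*. This means that the copies in each feasible $S$ can be given nonnegative weights summing to $v(S)$, so that every subcollection has value at least its weight. Additive and normalized monotone submodular objectives qualify.

Given $M$, place the weights of an optimal solution on its copies, give all other copies weight zero, and average over permutations of identical copies. This produces additive item weights $w$ with
$$w(M)=\mathrm{Opt}(M),\qquad w(N)\le \mathrm{Opt}(N)\quad\text{for all }N\subseteq M. \tag{1}$$

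**Diversity.** Let $m(M)=|M|-\max_x c_x$, with $m(\emptyset)=0$. The *diversity* of $M$ is
$$r(M)=\min\{|M|,\ 2m(M)+1\}.$$
We partition the multisets into *blocks*. If $M$ has a strict majority item $a$, and $N$ consists of its other items, its block is the chain $\{N+ja: j>|N|\}$. Otherwise its block is $\{M\}$. A *split* of $M$ is a partition into two nonempty multisets with no item in common. Put
$$h(M)=\frac{\prod_x(c_x+1)}{\pi(M)},\qquad \varphi(i,j)=\frac{(i+1)!\,(j+1)!}{(i+j)!},\qquad g(\ell)=\varphi(\lceil \ell/3\rceil,\lceil \ell/3\rceil).$$
Thus $h(M)$ is the number of sub-multisets per ordering.

**Lemma 1.**

(a) Adding an item leaves $r$ unchanged if the block is unchanged, and otherwise raises $r$ by $1$ or $2$.

(b) If $M$ has a split with sizes $i,j$, then $h(M)\le\varphi(i,j)$. For $i,j\ge1$, $\varphi$ is nonincreasing in each argument. The function $g$ decays exponentially.

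(c) If $r=r(M)\ge2$, then $M$ has a split with both sizes at least $r/3$. Moreover, $h(M)\le g(r)$ and $\pi(M)\ge2^{r/3}$.

To read a *$k$-segment* is to read items until the newly read items have diversity at least $k$, or the input ends. Skipping a segment is cheap.

**Lemma 2.** Let $r=r(M)\ge2$ and let $w$ satisfy (1). There is a function $\Phi\ge0$ on the sub-multisets of $M$ with the following properties.

(a) The initial $k$-segment of a random ordering of $N$ has expected weight at most $k\Phi(N)$.

(b) If $N$ is what remains of $M$ after a stopping time, then $\mathbb E[\Phi(N)]\le6\,\mathrm{Opt}(M)/r$.

Both lemmas are proved in Appendix A.

## 3 Rounding over Arrival Orders

Fix an order-invariant problem and a randomized algorithm $A$. Let $\mu_M$ be the law of its state after a random ordering of $M$. Let $P_{N,x}(s,\cdot)$ be the law of its next state when $x$ follows a random ordering of $N$, conditioned on the current state being $s$. These kernels use only legal moves. Conditioning on the last item gives
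$$\mu_M=\sum_{x}\frac{c_x}{|M|}\,\mu_{M-x}P_{M-x,x}. \tag{2}$$

We build a $K$-algorithm $D$ one block at a time, in order of diversity. We write $\nu_M$ for the law of its state.

**Lemma 3.** Let $B\ne\{\emptyset\}$ be a block, and suppose $D$ is defined on all sequences of smaller diversity. Let $D'$ be any randomized continuation of $D$ to $B$, with laws $\nu'_M$. Then $D$ extends to $B$ as a $K$-algorithm so that, for all $M\in B$ and all states $s$,
$$|\nu_M(s)-\nu'_M(s)|<\frac1{K\pi(M)}.$$
In particular, $\nu_M(s)=0$ whenever $\nu'_M(s)=0$.

*Proof.* Write $B=\{M_0,M_1,\dots\}$ with $M_{j+1}=M_j+a$, where possibly $B=\{M_0\}$. A *token* of level $j$ is a seed in $[K]$ together with an ordering of $M_j$. A token is *new* if deleting its last item leaves $B$. The other tokens of level $j$ are exactly the extensions by $a$ of the tokens of level $j-1$.

Form a network with a node $(j,s)$ for each level and state. Join $(j,s)$ to $(j+1,s')$ when this move is legal on $a$. Each new token of level $j$ is a source of supply one. The state of $D$ before its last item is already defined, and we join the source to each $(j,s)$ that is a legal move from that state.

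Summing the probabilities of the moves of $D'$ over all tokens gives a fractional flow. Its throughput at $(j,s)$ is $K\pi(M_j)\nu'_{M_j}(s)$.

Truncate the network at level $J$ and join that level to a sink. By flow integrality, there is an integral flow with the same supplies in which every throughput is rounded up or down. Under restriction, these flows form a finitely branching tree as $J$ varies. If $B$ is infinite, König's lemma therefore gives one such flow on the whole network.

Route the tokens along this flow, level by level. Each pair of a seed and a sequence receives one legal move, which defines $D$. The number of tokens at $(j,s)$ is the integer $K\pi(M_j)\nu_{M_j}(s)$, and both claims follow. ∎

Rounding a whole chain at once prevents a long run of identical items from accumulating error. Let $\sigma(N)$ be the size of the support of $\mu_N$, except that $\sigma(N)=0$ if the support is a single state.

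**Theorem 4.** For every randomized algorithm $A$ for an order-invariant problem and every $K\ge1$, there is a $K$-algorithm such that, for all $M$,
$$\|\nu_M-\mu_M\|_1\le\frac1K\sum_{\ell=1}^{r(M)}\ \max_{N\subseteq M,\ r(N)=\ell}\frac{\sigma(N)}{\pi(N)},$$
where an empty maximum is zero.

*Proof.* Apply Lemma 3 in each block to the continuation that follows the kernels $P$. Inductively, $\nu_N$ is supported within the support of $\mu_N$, so these kernels are defined. The lemma gives $\|\nu_M-\nu'_M\|_1\le\sigma(M)/(K\pi(M))$.

The laws $\nu'_M$ satisfy recurrence (2), starting from the laws $\nu_N$ outside the block. Kernels and averaging do not increase $\ell_1$ distance. Induction along the block therefore gives
$$\|\nu'_M-\mu_M\|_1\le\max\{\|\nu_N-\mu_N\|_1:N\subseteq M,\ r(N)<r(M)\}.$$
The theorem follows by induction on $r(M)$. ∎

**Corollary 5.** Consider an order-invariant request-answer game with $q$ answers, whose state is the multiset of request-answer pairs. For every randomized algorithm there is a $K$-algorithm with $\|\nu_M-\mu_M\|_1\le e^q/K$ on every input $M$ of distinct requests.

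*Proof.* A set of $\ell$ distinct requests has diversity $\ell$, at most $q^\ell$ states, and $\ell!$ orderings. ∎

With revoking we can make the error multiplicative and allow repeated items. We reserve a few orderings to absorb the rounding error in each block, and restart them afterwards. Let
$$K_0=\Big\lceil\sum_{\ell\ge2}(\ell+1)g(\ell)\Big\rceil .$$
For $K\ge K_0$, put $\lambda_\ell=g(\ell)/K$ for $\ell\ge2$, and $\lambda_0=1-\sum_{\ell\ge2}\lambda_\ell$.

**Theorem 6.** Let $R$ be any randomized algorithm for a selection problem with revoking, and let $K\ge K_0$. There is a $K$-algorithm $D$ such that, for every $M$,
$$\mathbb E[D(M)]\ge\lambda_0\,\mathbb E[R(M)]+\sum_{\ell\ge2}\lambda_\ell\,\mathbb E[R(M^{(\ell)})],$$
where $M^{(\ell)}$ is what remains after the initial $(\ell+1)$-segment. In particular, $\mathbb E[D(M)]\ge(1-K_0/K)\,\mathbb E[R(M)]$.

*Proof.* We first define a randomized algorithm $A$. It draws $\ell$ with probability $\lambda_\ell$. If $\ell=0$, it runs $R$. Otherwise it *explores* while the prefix has diversity at most $\ell$. On the item that takes the diversity above $\ell$, it moves to $\emptyset$, and it runs $R$ afresh on the later items.

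To explore, draw an independent uniform $p_x\in[0,1]$ for each distinct item $x$, and put each copy of $x$ into a multiset $E$ independently with probability $p_x$. Hold $E$ while it is feasible, and $\emptyset$ thereafter. The number of copies of $x$ in $E$ is uniform on $\{0,\dots,c_x\}$, so $E$ is a uniformly random sub-multiset of the prefix.

We make one change. While all items seen are identical, $A$ only simulates the above and actually holds as many copies as is feasible. At the first different item it adopts the simulated state, which is legal by downward closure.

For $r(M)\ge2$, let $\beta_M(S)$ be the probability that $A$ drew $\ell=r(M)$ and holds $S$ after $M$. For $r(M)\le1$, let $\beta_M=0$. Put $\alpha_M=\mu_M-\beta_M$. If $r(M)\ge2$, Lemma 1(c) gives, for every feasible $S\subseteq M$,
$$\beta_M(S)\ge\frac{g(r(M))}{K\prod_x(c_x+1)}\ge\frac1{K\pi(M)}. \tag{3}$$

We construct $D$ so that $\nu_M\ge\alpha_M$ for all $M$. For diversity at most one, let $D$ agree with $A$, whose state there is deterministic.

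Now consider a block $B$ of larger diversity, and a step from $N\notin B$ to $N+x\in B$. The runs of $A$ counted by $\beta_N$ move to $\emptyset$ on this step. Define $D'$ in state $S$ as follows. With probability $\alpha_N(S)/\nu_N(S)$, it moves according to the law of the move of $A$, conditioned on state $S$ and on the run not being counted by $\beta_N$. Otherwise it moves to $\emptyset$.

The second choice has total probability $\sum_S\beta_N(S)$, so the law after this step is exactly $\mu_NP_{N,x}$. Inside $B$, let $D'$ follow the kernels $P$. By (2), $\nu'_M=\mu_M$ throughout $B$. Lemma 3 and (3) then give $\nu_M\ge\mu_M-\beta_M=\alpha_M$.

If $r(M)\le1$, then $D$ is optimal by monotonicity. Otherwise $\mathbb E[D(M)]\ge\sum_S\alpha_M(S)v(S)$. This accounts for the terms with $\ell<r(M)$. The other terms vanish because $M^{(\ell)}=\emptyset$. ∎

The view of a barely random algorithm as a population tracking a distribution comes from Cosson and Massoulié [9]; see also Coester and Cosson [8]. Their agents all see the same sequence, whereas ours see different orderings of one multiset. Flow integrality was used to derandomize auctions by Aggarwal et al. [1].

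## 4 Applications to Selection Problems

### 4.1 Inputs of Any Length

Theorem 6 leaves a seed of constant size to be extracted. While waiting for it, we run the following deterministic algorithm $F$. During the initial run of identical items, $F$ holds as many copies as is feasible. Afterwards, it replaces its solution by the new item whenever that item alone is feasible and more valuable.

**Lemma 7.** For every nonempty $N$, $\mathbb E[F(N)]\ge\mathrm{Opt}(N)/r(N)$.

*Proof.* Take weights (1) for $N$. The final value of $F$ is at least the weight of the initial run, and at least the weight of any one item. This suffices if $r(N)=|N|$.

Otherwise $N$ has a majority item $a$ and $m$ other items. Each copy of $a$ precedes all those $m$ items with probability $1/(m+1)$. Thus the copies of $a$ weigh at most $(m+1)\mathbb E[F(N)]$ in total, and the other items weigh at most $m\,\mathbb E[F(N)]$. ∎

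To extract the seed, we use Elias's idea [10] of indexing a sequence among its rearrangements. Suppose a $k$-segment reaches diversity $k$ with an item $x$, and let $Y$ be the multiset of its earlier items. The stopping condition $r(Y)<k\le r(Y+x)$ depends only on $(Y,x)$. Given $(Y,x)$, the ordering of $Y$ is therefore uniform and independent of the later order. By Lemma 1, for $k\ge4$ it takes $\pi(Y)\ge2^{(k-2)/3}$ values.

**Theorem 8.** There is an absolute constant $C$ with the following property. If a selection problem with revoking has a randomized $\rho$-competitive ROM algorithm $R$, then it has a deterministic $(\rho+C)$-competitive ROM algorithm.

*Proof.* Fix $k$ with $2^{(k-2)/3}\ge\max\{K_0,100\}$. Put $k'=16(2k+1)$ and $p=k'/(\rho+k')$. Let $R^*$ run $F$ with probability $p$ and $R$ otherwise. Our algorithm $D$ has three stages. A single execution of $F$ maintains the solution during the first two.

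1. Read a $k$-segment $(Y,x)$. Call it *marked* if its ordering is among the $\lceil\pi(Y)/100\rceil$ orderings of $Y$ that give $F$ the largest value after $x$, with ties broken in a fixed way.
2. Read a new $k'$-segment if the first segment is marked, and a new $k$-segment otherwise. Call it $(Y',x')$.
3. If that segment reached its required diversity, revoke everything. On the remaining items, run the $\pi(Y')$-algorithm that Theorem 6 gives for $R^*$, using the ordering of $Y'$ as the seed.

Given $(Y,x)$, the probability of marking lies in $[1/100,1/50]$. Write $r=r(M)$ and $\mathrm{Opt}=\mathrm{Opt}(M)$.

**Case 1: $r<k'$.** If $r<k$, then $F$ runs to the end. Otherwise it runs to the end whenever the first segment is marked. Given $(Y,x)$, the final value of $F$ is a nondecreasing function of its value after $x$. By the choice of marked orderings and Lemma 7,
$$\mathbb E[D(M)]\ge\mathbb E[F(M)]/100\ge\mathrm{Opt}/(100k').$$

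**Case 2: $r\ge k'$.** By Lemma 7 and (1), every $N\subseteq M$ satisfies $\mathbb E[R^*(N)]\ge\gamma w(N)$, where
$$\gamma=\frac{1-p}{\rho}+\frac pr=\frac{1+k'/r}{\rho+k'}.$$
Let $N_i$ be what remains after stage $i$. Since $\sum_{\ell\ge2}(\ell+1)\lambda_\ell\le1$, Theorem 6 and Lemma 2(a) give
$$\mathbb E[D(M)]\ge\gamma\,\mathbb E[w(N_2)-\Phi(N_2)].$$
The first segment has expected weight at most $k\Phi(M)$. The pair $(Y,x)$ determines $N_1$, so the second segment has expected weight at most $(k+k'/50)\,\mathbb E[\Phi(N_1)]$. By Lemma 2(b),
$$\mathbb E[w(N_2)-\Phi(N_2)]\ge\Big(1-\frac{6(2k+1+k'/50)}r\Big)\mathrm{Opt}\ge\Big(1-\frac{k'}{2r}\Big)\mathrm{Opt}.$$
As $(1+y)(1-y/2)\ge1$ for $y\in[0,1]$, we obtain $\mathbb E[D(M)]\ge\mathrm{Opt}/(\rho+k')$.

Taking $C=100k'$ covers both cases. ∎

### 4.2 Long Inputs

The difficult long inputs are those in which almost all items are identical. A multiset $ja+b$ has $j+1$ orderings but $2(j+1)$ sub-multisets. We reduce the number of states by discarding copies of $a$ in batches.

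**Theorem 9.** Let $R$ be a randomized $\rho$-competitive ROM algorithm for a selection problem, and let $0<\varepsilon\le1/2$. There is a deterministic algorithm $D$ with $\mathbb E[D(M)]\ge(1/\rho-\varepsilon)\mathrm{Opt}(M)$ in each of the following settings:

(a) with revoking, whenever $|M|\ge n_0=O(\varepsilon^{-5}\log(1/\varepsilon))$;

(b) without revoking, whenever $r(M)\ge r_0=O(\varepsilon^{-1}\log(1/\varepsilon))$.

The thresholds depend only on $\varepsilon$.

*Proof.* Choose $k=O(\log(1/\varepsilon))$, with $k\ge4$, so that $\sum_{\ell\ge k}g(\ell)\le\varepsilon/8$. In both parts we apply Theorem 4 with $K=1$ to an auxiliary algorithm $A$. The resulting loss in value is at most $\|\nu_M-\mu_M\|_1\mathrm{Opt}$. Write $n=|M|$ and $r=r(M)$.

For (b), let $A$ reject the initial $k$-segment and run $R$ on the rest. By Lemma 2, it obtains at least $(1-6k/r)\mathrm{Opt}/\rho$. We have $\sigma(N)=0$ for $r(N)<k$, and $\sigma(N)/\pi(N)\le g(r(N))$ otherwise. Hence $r_0=12k/\varepsilon$ suffices.

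For (a), put $Q=\lceil8/\varepsilon\rceil$ and $L=\lceil(8/\varepsilon)(12k+2Q^2+4)\rceil$. Algorithm $A$ rejects the first $L$ items. If they are not all identical, it keeps rejecting until the whole prefix has diversity at least $k$, and then runs $R$ on the rest.

If the first $L$ items are all copies of $a$, it runs $R$ on the rest at once, with two changes.

- Suppose $R$ has been given $t$ copies of $a$ and holds $c$ of them. Then $A$ holds the same other items as $R$, and
$$c'=\max\big\{\min\{c,Q^2\},\ t-Q\lceil(t-c)/Q\rceil\big\}$$
copies of $a$.
- Until an item other than $a$ arrives, $A$ instead holds as many of the $t$ copies as is feasible.

The number $t-c$ never decreases. Thus $c'$ increases only when $a$ arrives, and then by at most one. Also $(1-1/Q)c\le c'\le c$. The moves are therefore legal, and by fractional subadditivity $A$ retains a $1-1/Q$ fraction of the value of $R$.

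*Value of $A$.* The first $L$ items have expected weight $(L/n)\mathrm{Opt}$. Further items are skipped only if the first $L$ are not identical, which has probability at most $Lm(M)/n\le Lr/n$. Such items lie in the initial $k$-segment. By Lemma 2, their expected weight is at most
$$\min\{Lr/n,\ 6k/r\}\,\mathrm{Opt}\le\sqrt{6kL/n}\ \mathrm{Opt}.$$
For $n\ge n_0=O(kL/\varepsilon^2)$, the total expected skipped weight is at most $\varepsilon\,\mathrm{Opt}/4$. Hence $\mathbb E[A(M)]\ge(1/\rho-3\varepsilon/8)\mathrm{Opt}$.

*Rounding error.* Diversities at least $k$ contribute at most $\varepsilon/8$. If $|N|\le L$, then $\sigma(N)=0$. In the remaining case, $|N|>L$ and $r(N)<k$, so $N$ has $j\ge L/2$ copies of a majority item and $m$ other items.

- If $m=0$, the state is deterministic and $\sigma(N)=0$.
- If $m=1$, then $r(N)=3$ and $\pi(N)=j+1>L$. The number $c'$ takes at most $Q^2+2+j/Q$ values. So $\sigma(N)/\pi(N)\le(2Q^2+4)/L+2/Q$.
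- If $m\ge2$, then $\sigma(N)/\pi(N)\le\varphi(2,j)=6/(j+2)\le12/L$.

The total error is at most $\varepsilon/8+(12k+2Q^2+4)/L+2/Q\le\varepsilon/2$, which proves (a). ∎

Some condition like that in (b) is necessary. Without revoking, proportional knapsack has randomized ratio $2$ [13] and unbounded deterministic ROM ratio on inputs of diversity at most three [5].

### 4.3 Knapsack: Some Loss Is Necessary

**Theorem 10.** Consider proportional knapsack with revoking, capacity $4$, and item sizes $2$ and $3$. There is a randomized $7/6$-competitive algorithm under adversarial order. Every deterministic ROM algorithm has strict ratio at least $6/5$.

*Proof.* The randomized algorithm prefers size $2$ with probability $3/7$ and size $3$ otherwise. It packs as many preferred items as fit, and packs the other size until a preferred item appears. It is optimal if only one size occurs. If both occur, it obtains $18/7$ against an optimum of $3$, or $24/7$ against an optimum of $4$.

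If a deterministic algorithm ends without the $3$ on some ordering of $\{2,3\}$, it obtains at most $5/2$ against $3$. Otherwise it obtains at most $3$ on both $(2,3,2)$ and $(3,2,2)$. On $\{2,2,3\}$ it then obtains at most $10/3$ against $4$. ∎

## 5 Going Beyond Accepting and Rejecting

### 5.1 A Bounded Number of Options

**Packing with $q$ options**

**Input:** A set $M$ of $n$ distinct items arriving online, with $n$ known.

**Output:** A feasible set $S$ of item-option pairs, where feasibility is downward-closed. An accepted item receives one option from $[q]$ on arrival. Revoking may be allowed or forbidden.

**Objective:** Maximize $v_M(S)$, which is monotone and fractionally subadditive in $S$ and may depend on all of $M$.

**Theorem 11.** Let $1\le q\le2^n$ and $\kappa=\max\{1,\log q/\log n\}$, with $n$ sufficiently large.

(a) For every packing problem with $q$ options, a randomized $\rho$-competitive ROM algorithm yields a deterministic ROM algorithm with ratio $(1+O(1/\log n))\kappa\rho$.

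(b) For some such problem, a randomized algorithm is $(1+o(1))$-competitive under adversarial order, and every deterministic ROM algorithm has ratio at least $(1-O(1/\log n))\kappa$, even with revoking.

*Proof.* See Appendix B. ∎

The case $q=1$ includes all downward-closed secretary problems with distinct elements, known $n$ and additive values. For these, coins improve the ratio by at most a factor $1+o(1)$.

### 5.2 An Unbounded Number of Options

**Meeting scheduling**

**Input:** Named participants arriving online. Each has a busy set, which is a finite union of intervals in $[0,1)$ of total length at most a fixed $\varepsilon\in(0,1)$.

**Output:** Each accepted participant is given, on arrival, a time outside their busy set. Acceptances may be revoked. All participants currently held must have the same time.

**Objective:** Maximize the number of participants held.

**Theorem 12.** Meeting scheduling has a randomized $1/(1-\varepsilon)$-competitive algorithm under adversarial order. For every $n$ and every deterministic algorithm, even one that knows $n$, there are $n$ distinct participants with $\mathrm{Opt}=n$ on which the algorithm obtains at most $1$ in every order.

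*Proof.* The randomized algorithm picks a uniform time and accepts everyone who is free then.

The lower bound adapts the backward-choice argument familiar from hat-guessing games (see [7]). Define finite families $X_1,\dots,X_n$ of busy sets in turn. Put $T_i=n!\prod_{j<i}|X_j|$, divide $[0,1)$ into $\lceil nT_i/\varepsilon\rceil$ equal cells, and let $X_i$ consist of the unions of at most $T_i$ cells. Each member of $X_i$ has length at most $\varepsilon/n$, and any $T_i$ points are covered by some member.

Choose the busy sets $B_i\in X_i$ in the order $i=n,\dots,1$. At step $i$, run the algorithm on every ordering of the participants other than $i$. Use the sets already fixed for $j>i$, and all choices of sets in $X_j$ for $j<i$. These runs assign at most $T_i$ times in total. Let $B_i$ cover them all.

In any ordering of the resulting input, each arriving participant is busy at every time assigned so far. The algorithm therefore never holds two participants. The busy sets have total length at most $\varepsilon<1$, so $\mathrm{Opt}=n$. ∎

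## 6 Conclusions

For selection problems with revoking, random order replaces any amount of private randomness at a constant additive cost in the ratio, and at an arbitrarily small cost on long inputs. For packing distinct items, Theorem 11 says that each arrival is worth about $\log n$ random bits.

Several questions remain. Our constant $C$ is large, while Theorem 10 only shows $C\ge1/30$. What is its true value? Does Theorem 11(b) hold for an objective that depends only on the accepted items? Finally, when can an efficient randomized algorithm be simulated efficiently?

## Appendix A: Diversity and Segments

### A.1 Proof of Lemma 1

(a) Adding an item raises $|M|$ by one and $m=m(M)$ by zero or one, so $r$ rises by at most two.

Suppose $M$ has a strict majority item $a$. Then $r=2m+1\le|M|$. Adding $a$ preserves both the block and $r$. Adding any other item raises $m$, and the new diversity is at least $2m+2$.

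If $M$ has no strict majority, then $r=|M|\le2m$, and every addition gives diversity $|M|+1$.

(b) We have $h(M)=\prod_x(c_x+1)!/|M|!$. Applying $(c+1)!(c'+1)!\le(c+c'+1)!$ within each part of the split gives $h(M)\le\varphi(i,j)$. Next, $\varphi$ is symmetric, and
$$\varphi(i,j+1)/\varphi(i,j)=(j+2)/(i+j+1)\le1.$$
Finally, $\varphi(b,b)=(b+1)^2/\binom{2b}{b}\le(b+1)^22^{-b}$.

(c) If there is a strict majority item, separate its copies from the rest. Then $m\ge1$, and both sizes are at least $m\ge r/3$.

Otherwise $r=|M|$ and all multiplicities are at most $r/2$. If one is at least $r/3$, use that item for one part. If none is, collect all copies of one item after another until the size first reaches $r/3$. The size is then below $2r/3$.

The bound on $h$ follows from (b). For a split with sizes $i,j$, we have $\pi(M)\ge\binom{i+j}{i}\ge2^{\min\{i,j\}}$. ∎

### A.2 Proof of Lemma 2

Label the copies in $M$, and let $G_1,G_2$ be the split from Lemma 1(c). Define
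$$\Phi(N)=\sum_{z\in N}w(z)\sum_{i=1}^2\frac1{|(N\cap G_i)\cup\{z\}|},$$
where $z$ ranges over copies. This depends only on the multiset $N$.

(a) A multiset with at least $k$ copies from each $G_i$ has diversity at least $k$. So if $z$ lies in the initial $k$-segment, then for some $i$ it is among the first $k$ members of $(N\cap G_i)\cup\{z\}$ to arrive. A union bound proves the claim.

(b) Condition on the labelled history at the stopping time. If $z\in N$, then $z$ is the last member of $G_i\cup\{z\}$ to arrive with probability $1/|(N\cap G_i)\cup\{z\}|$. Unconditionally, this event has probability at most $1/|G_i|\le3/r$. Summing over $z$ and $i$ gives $\mathbb E[\Phi(N)]\le6w(M)/r$. ∎

## Appendix B: Packing with $q$ Options

### B.1 Proof of Theorem 11(a)

We may assume $\rho\le nq$. Indeed, accepting one uniformly random item with a uniformly random option, if feasible, achieves that ratio by fractional subadditivity.

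Let $R$ be the given algorithm and put $k=\lceil6n/\ln n\rceil$, so that $k!\ge e^{5n}$ for large $n$. Reject the first $k$ items and let $Y$ be their set. Their order is a uniform seed with $k!$ values, independent of the later order given $Y$.

Define a randomized algorithm $A_Y$ on the remaining items. It builds a virtual sequence of length $n$. The items of $Y$ occupy a uniformly random set $I$ of $k$ positions, in a fresh random order. The online items fill the other positions as they arrive. It runs $R$ on this sequence.

It also draws a uniform $U\in[0,1)$ and *selects* the $t$-th online item when
$$\lfloor t/\kappa+U\rfloor>\lfloor(t-1)/\kappa+U\rfloor.$$
It holds the part of the current solution of $R$ that consists of selected items. This is legal, and it revokes only when $R$ does.

Over the random order of $M$, the virtual sequence is uniform and independent of $(I,U)$. Each position is selected with probability $(1-k/n)/\kappa$. By monotonicity and fractional subadditivity, the expected value is at least $(1-k/n)\,\mathbb E[R(M)]/\kappa$.

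At most $t/\kappa+1$ of the first $t$ online items are selected. So $A_Y$ has at most $2^tq^{t/\kappa+1}\le q(2n)^t$ possible states on a set of $t$ items. Apply Theorem 4 with $K=k!$, after extending $A_Y$ to all other sequences by rejecting, and use the order of $Y$ as the seed. The resulting algorithm is deterministic, and its $\ell_1$ error is at most
$$\frac1{k!}\sum_{t\ge1}\frac{q(2n)^t}{t!}\le\frac{qe^{2n}}{k!}\le e^{-2n}.$$
It therefore obtains at least $\big((1-k/n)/(\kappa\rho)-e^{-2n}\big)\mathrm{Opt}$. Since $\kappa\rho\le n^22^n$, the claim follows. ∎

### B.2 Proof of Theorem 11(b)

We may assume $q>n$. Put $d=\lceil n/\kappa\rceil$, so that $q^d\ge n^n$. Let $\Lambda$ be the finite set of lists of $(n-1)!$ partial maps from $[n]$ to $[q]$. Choose an integer $Z>n|\Lambda|^n\ln|\Lambda|$.

We first find a map $H:[Z]^n\to\Lambda^n$ with the following property. For all functions $f_1,\dots,f_n:[Z]^{n-1}\to\Lambda$, there is a $u\in[Z]^n$ with
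$$H(u)=(f_1(u_{-1}),\dots,f_n(u_{-n})), \tag{4}$$
where $u_{-i}$ omits coordinate $i$. A uniformly random $H$ fails for a fixed tuple of functions with probability at most $\exp(-Z^n/|\Lambda|^n)$. There are $|\Lambda|^{nZ^{n-1}}$ tuples, so by a union bound a suitable $H$ exists.

The items are the pairs in $[n]\times[Z]$, and all assignments of options are feasible. On an input $M_u=\{(i,u_i):i\in[n]\}$, a solution is a partial map from $[n]$ to $[q]$. Call it *safe* if it agrees with each of the $n!$ maps listed in $H(u)$ in fewer than $d$ places. The value of a solution is the size of its largest safe subset. This is monotone, and unit weights on that subset show that it is fractionally subadditive. On all other inputs, the value is the number of accepted items.

The randomized algorithm accepts every item with an independent uniform option. On $M_u$, its solution is unsafe with probability at most
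$$n!\binom nd q^{-d}\le\frac{n!\,2^n}{n^n}=o(1).$$
Hence $\mathrm{Opt}=n$ on every input, and the algorithm is $(1+o(1))$-competitive in every order.

Now fix a deterministic algorithm. For each ordering of the items $(j,u_j)$ with $j\ne i$, record the options that it assigns on arrival. Let $f_i(u_{-i})\in\Lambda$ be the list of these records, and take $u$ satisfying (4).

In any ordering of $M_u$, the final solution without the last item is contained in a listed map. Its value is therefore at most $d-1$, and the last item adds at most one. Since $\kappa\le n/\log_2 n$, the ratio is at least
$$\frac nd\ge\frac{\kappa}{1+\kappa/n}\ge\Big(1-\frac1{\log_2n}\Big)\kappa. \qquad ∎$$
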